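\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\RR{\mathbb{R}}
\def\DD{\mathbb{D}}
\def\calC{\mathcal{C}}
\def\calE{\mathcal{E}}
\def\calF{\mathcal{F}}
\def\calM{\mathcal{M}}
\def\calN{\mathcal{N}}
\def\calS{\mathcal{S}}
\def\calW{\mathcal{W}}
\def\eps{\varepsilon}
\def\1{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\newcommand{\qv}[1]{\langle #1\rangle}

\begin{document}

\title{Causal Transport in Martingale Wasserstein Balls\\ around Elliptic Diffusions}
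\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all martingale laws within ordinary $q$-Wasserstein distance $\eps$, for the uniform norm on paths, of a benchmark diffusion. The benchmark is driftless, of any dimension, and has a bounded, uniformly elliptic, Lipschitz volatility that may depend on the path. We prove that every such law is within symmetrized \emph{causal} $q$-Wasserstein distance $\eps^{\gamma(q)}$ of the benchmark, up to logarithmic factors, where
\[
\gamma(q)=\frac{4q-2}{11q-7}\quad(1\le q\le2),\qquad \gamma(q)=\frac25\quad(2\le q<\infty).
\]
For Brownian motion these exponents are optimal for every $q$. As a consequence, the value of a multi-stage decision problem whose payoff is Lipschitz in the path varies over the ball by at most $\sqrt\eps$, up to logarithmic factors, uniformly in the number of stages and in the action spaces.
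\end{abstract}

\section{Introduction}

Wasserstein balls are the usual uncertainty sets in distributionally robust optimization (DRO), but they are poorly suited to decisions taken over time. An arbitrarily small change at the start of a path can encode its whole future. Every ball therefore contains models with a completely different flow of information. The established remedy is to admit only causal couplings, which changes the metric and makes the uncertainty set harder to calibrate.

Zhou, Blanchet and Glynn \cite{ZBG} suggest another remedy. Their distributionally robust martingale optimal transport keeps the ordinary Wasserstein distance and requires the adversary to choose a martingale law, which is a linear constraint. They propose such constraints as a way of enforcing adaptivity in multi-stage DRO, and they mention the variant in which the ball is centered at a calibrated model. Their theorems concern expectations of a fixed payoff. They leave open whether a martingale constraint does enforce adaptivity, and to what extent.

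We answer this question for balls centered at a uniformly elliptic diffusion. No regularity is required of the adversary's martingale. It may jump, evolve in discrete time, or hide information in the low-order digits of its path.

\subsection{The formulation and its motivation}

Let $\DD$ be the space of c\`adl\`ag paths $x:[0,1]\to\RR^k$ with its usual $\sigma$-field. We write $|\cdot|$ for the Euclidean or operator norm, $\|x\|=\sup_t|x_t|$, and $x^t=x_{\cdot\wedge t}$. For a random path $Z$, $\|Z\|_q$ is the $L^q$ norm of $\|Z\|$. The benchmark $\mu$ is the law of the solution of
\begin{equation}\label{eq.sde}
dX_t=\sigma(t,X)\,dW_t,\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion in $\RR^k$.

\begin{assumption}\label{aspn}
The map $\sigma:[0,1]\times\DD\to\RR^{k\times k}$ is measurable and, for some $K\ge1$,
\[
|\sigma|\le K,\qquad|\sigma^{-1}|\le K,\qquad|\sigma(t,x)-\sigma(s,y)|\le K\big(|t-s|^{1/2}+\|x^t-y^s\|\big).
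\]
\end{assumption}

Fix $1\le q<\infty$. Let $\calW_q(\mu,\pi)$ be the infimum of $\|X-Y\|_q$ over all couplings of $X\sim\mu$ and $Y\sim\pi$. Our uncertainty set is
\[
\calM_q(\eps)=\big\{\pi:\ \text{the canonical process is a $\pi$-martingale and }\calW_q(\mu,\pi)\le\eps\big\}.
\]
Discrete-time martingales are included as step functions.

A coupling is \emph{causal from $X$ to $Y$} if, for every $t$, the paths $Y^t$ and $X$ are conditionally independent given $X^t$. Informally, an observer of $X$ can simulate $Y$ in real time with the help of independent randomness. Let $\calC_q(\mu,\pi)$ be the infimum of $\|X-Y\|_q$ over these couplings. This quantity is not symmetric. It bounds what a decision maker can gain when $\mu$ is replaced by $\pi$, and $\calC_q(\pi,\mu)$ bounds what can be lost. The maximum of the two is the symmetrized causal Wasserstein distance. The \emph{causal radius}
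\[
\mathcal R_q(\eps)=\sup_{\pi\in\calM_q(\eps)}\max\{\calC_q(\mu,\pi),\calC_q(\pi,\mu)\}
\]
thus measures how much adaptivity the martingale constraint enforces. Without that constraint it would not tend to zero with $\eps$.

\subsection{The main goal and our contributions}

Our goal is to find the order of $\mathcal R_q(\eps)$. Set
\[
\gamma(q)=\max\Big\{\frac{4q-2}{11q-7},\ \frac25\Big\}.
\]
This exponent decreases from $1/2$ at $q=1$ to $2/5$ at $q=2$ and is constant afterwards. Under Assumption \ref{aspn}, and with logarithmic factors omitted, the results are as follows.

A) Every $\pi\in\calM_q(\eps)$ can be simulated causally from the benchmark with $L^q$ error of order $\eps^{\gamma(q)}$ (Theorem \ref{thm.forward}).

B) The benchmark can be simulated causally from every $\pi\in\calM_q(\eps)$ with $L^q$ error of order $\sqrt\eps$ (Theorem \ref{thm.reverse}).

C) For Brownian motion the exponent in A) cannot be improved (Theorem \ref{thm.lower}). In that case $\mathcal R_q(\eps)=\eps^{\gamma(q)+o(1)}$ for every $q$.

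D) The values of multi-stage problems with payoffs Lipschitz in the path vary by $\sqrt\eps$ over $\calM_1(\eps)$, with a constant that does not depend on the stages or the actions. For finite action sets, one randomized policy achieves this accuracy on the whole ball (Theorem \ref{thm.value}).

The main new tool is Proposition \ref{prop.split}. It writes a martingale law as a mixture. In the dominant component the short-time fluctuations of the quadratic variation are cancelled. The other components have small weights, and each carries the fluctuations of one time scale in amplified form.

\subsection{Related literature}

Distances that respect information were introduced into multi-stage programming by Pflug and Pichler \cite{PP}. Causal transport and its links to stochastic optimization are developed in \cite{Las,ABZ,BBBE1}, and the symmetrized causal distance appears in \cite{BBBE2}. Bartl, Beiglb\"ock, Pammer, Schrott and Zhang \cite{BBPSZ} show that a version which allows small delays generates the adapted weak topology in continuous time. Our couplings need no delay. They also point out that the only bicausal coupling of a random walk and a Brownian motion is the product coupling. Hence A) and B) cannot in general be achieved by one coupling.

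The closest earlier results bound adapted distances by ordinary ones. Blanchet, Larsson, Park and Wiesel \cite{BLPW} obtain a square-root bound when both laws have Lipschitz kernels. Acciaio, Hou and Pammer \cite{AHP} assume Sobolev densities for both laws. These results hold for a fixed finite number of dates, and their hypotheses cannot hold uniformly over a Wasserstein ball. Convergence theorems for optimal stopping such as \cite{CT} assume a form of convergence of the filtrations, and rates such as those of \cite{Kif} concern specific approximations. First-order sensitivities for adapted or martingale-constrained balls are computed in \cite{BW,JO,ST}.

Several ingredients of our proofs are classical. Embedding a vector martingale in a continuous one, and comparing it with a Gaussian through its quadratic variation, is the approach of \cite{EMZ}. Balancing observation error against sampling error in realized variance is familiar from \cite{ZMA}. The proof of B) uses the Kalman--Bucy filter and the innovation theorem \cite{LS}. The link between extremality and market completeness in Remark \ref{rem.complete} is due to Jacod and Yor \cite{JY}.

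\subsection{Organization}

Section \ref{sect.causal} states A)--C) and the three results behind A). Section \ref{sect.multi} states D). Sections \ref{sect.pf1}--\ref{sect.pf4} prove the four theorems in order, with supporting results proved in subsections.

\section{Martingale Wasserstein Balls: The Causal Radius}\label{sect.causal}

Throughout, $C$ and $c$ are positive constants depending only on $k,K,q$. The radius $\eps>0$ is below a threshold that depends only on the same parameters. We put
\[
\ell=\log(1/\eps),\qquad\gamma=\gamma(q).
\]

\subsection{Upper and Lower Bounds}

\begin{theorem}\label{thm.forward}
Under Assumption \ref{aspn}, every $\pi\in\calM_q(\eps)$ satisfies
$\calC_q(\mu,\pi)\le C\ell^4\eps^{\gamma(q)}$.
\end{theorem}

\begin{theorem}\label{thm.reverse}
Under Assumption \ref{aspn}, every $\pi\in\calM_q(\eps)$ satisfies
$\calC_q(\pi,\mu)\le C\ell^{3/2}\eps^{1/2}$.
\end{theorem}

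\begin{theorem}\label{thm.lower}
Let $\mu$ be Wiener measure. There is a law $\pi$ of a continuous martingale that can be coupled with $\mu$ at uniform distance at most $\eps$ almost surely, and such that
$\calC_q(\mu,\pi)\ge c\,\ell^{-2}\eps^{\gamma(q)}$.
\end{theorem}

We do not claim that the powers of $\ell$, or the exponent in Theorem \ref{thm.reverse}, are optimal. Assumption \ref{aspn} excludes degenerate and unbounded volatilities, including that of geometric Brownian motion.

\subsection{From Quadratic Variation to Causal Couplings}\label{sect.tools}

Let $n=\lceil\eps^{-3}\rceil$, $h=1/n$ and $t_i=ih\wedge1$. For a time $t$, let $\lfloor t\rfloor$ and $\lceil t\rceil$ be the neighboring grid points. Consider a filtered probability space satisfying the usual conditions. Suppose that it carries a continuous martingale $M$ and an adapted matrix process $\sigma_t$, constant on each $[t_i,t_{i+1})$, with $|\sigma_t|,|\sigma_t^{-1}|\le K$. Write
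\[
a_t=\sigma_t\sigma_t^\top,\qquad A_t=\int_0^ta_s\,ds,\qquad U=\qv M-A,
\]
where $\qv M$ is the matrix of covariations.

\begin{definition}
$M$ is \emph{$\delta$-regular} on a time interval if, for all $\theta\in[\delta^{4/3},1]$ and all $s,t$ in the interval with $|t-s|\le\theta$,
\begin{equation}\label{eq.regular}
|M_t-M_s|+|a_t-a_s|\le\ell\sqrt\theta,\qquad|U_t-U_s|\le\ell^2\delta\,\theta^{3/4}.
\end{equation}
We always take $\eps^{1/2}\le\delta\le2\eps^{1/4}$.
\end{definition}

\begin{lemma}\label{lemma.clock}
Let Assumption \ref{aspn} hold and let $\pi\in\calM_q(\eps)$. There is a filtered space carrying $Y\sim\pi$ and a continuous martingale $M$ such that $Y^{t_{i+1}}$ is $\calF_{t_i}$-measurable and $M_{t_i}=Y_{t_{i+1}}$ for all $i$. With $\sigma_t=\sigma(\lfloor t\rfloor,Y)$,
\[
\PP\big(M\text{ is not $\delta$-regular on }[0,1)\big)\le C(\eps/\delta^2)^q.
\]
\end{lemma}

\begin{definition}
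A \emph{driver} for a probability $\QQ\ll\PP$ is a law for $(\omega,\zeta_0,\dots,\zeta_{n-1})$, with first marginal $\QQ$, under which each $\zeta_i$ is $\calN(0,hI)$ and independent of $\calF_{t_i}\vee\sigma(\zeta_0,\dots,\zeta_{i-1})$. For a process $N$, a grid-valued time $\varsigma$ and a time $\tau\ge\varsigma$, set
\[
\err_{\varsigma,\tau}(N)=\max_{\varsigma\le t_j\le\tau}\Big|N_{t_j}-N_\varsigma-\sum_{\varsigma\le t_i<t_j}\sigma_{t_i}\zeta_i\Big|.
\]
\end{definition}

The independence conditions are linear in the law. Hence a mixture of drivers for measures $\QQ_j$ is a driver for the same mixture of the $\QQ_j$.

\begin{prop}\label{prop.buffer}
Let $N$ be a continuous local $\QQ$-martingale, $\tau\le1$ a stopping time, and $2h\le r\le1/\ell$. Suppose that the increments of $\qv N-A$ over subintervals of $[0,\tau]$ of length at most $r$ are bounded by $r^2$. Then $\QQ$ has a driver with $\|\err_{0,\tau}(N)\|_q\le C\sqrt\ell\,r$.
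\end{prop}

\begin{prop}\label{prop.split}
Let $\tau\le1$ be a stopping time such that $M$ is almost surely $\delta$-regular on $[0,\tau)$. Then $\PP$ has a driver with $\|\err_{0,\tau}(M)\|_q\le C\ell^4\delta^{2\gamma(q)}$.
\end{prop}

The exponent has the following informal explanation. By Lemma \ref{lemma.clock}, the adversary can modulate the volatility on time scale $\theta$ by a relative amount $\eta=\eps^{1/2}\theta^{-1/4}$. Ignoring the modulation costs $\eta$. Absorbing it in a variable time lag costs $\sqrt{\eta\theta}$. One can also move it to an event of probability $\eta\theta^{-1/3}$ and pay $\theta^{2/3}$ there, which helps only when $q<2$. Taking the cheapest option at the worst $\theta$ gives $\eps^{\gamma(q)}$.

\section{Martingale Wasserstein Balls: Multi-Stage Problems}\label{sect.multi}

Fix dates $0\le s_1<\dots<s_d\le1$ and a Polish action space for each date. A \emph{policy} $\alpha=(\alpha_1,\dots,\alpha_d)$ chooses $\alpha_i$ as a measurable function of $x^{s_i}$. A randomized policy may also use an independent random variable. Let $f(\alpha,x)$ be measurable, with $f(\cdot,0)$ bounded and
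\[
|f(\alpha,x)-f(\alpha,y)|\le L\|x-y\|.
\]
No continuity in the actions is required. Define $V(\pi)=\sup_\alpha\int f(\alpha(x),x)\,\pi(dx)$.

\begin{theorem}\label{thm.value}
Let Assumption \ref{aspn} hold. The constants below depend only on $k$ and $K$.
\begin{enumerate}
\item[(1)] For every $\pi\in\calM_1(\eps)$,
\[
-CL\ell^{3/2}\sqrt\eps\le V(\pi)-V(\mu)\le CL\ell^4\sqrt\eps.
\]
\item[(2)] If the action spaces are finite, there is a randomized policy whose expected payoff is at least $V(\mu)-CL\ell^{3/2}\sqrt\eps$ under every $\pi\in\calM_1(\eps)$.
\item[(3)] For Wiener measure there are a problem with $L=1$ and a law $\pi\in\calM_1(\eps)$ such that $V(\pi)-V(\mu)\ge c\sqrt\eps/\ell$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem.complete}
Completeness of the benchmark is necessary for any result of this kind. Suppose instead that $\mu=(\mu_++\mu_-)/2$ for distinct laws $\mu_\pm$ of continuous martingales started at $0$. Toss a fair sign $s$, draw a path from $\mu_s$, and shift its first coordinate by $s\eps$. The resulting law $\pi$ belongs to $\calM_q(\eps)$ and reveals $s$ at time $0$. Choose a bounded $1$-Lipschitz $g$ with $\mu_+(g)>\mu_-(g)$. Let $f(\alpha,x)=\alpha(g(x)-\mu(g))$, with $\alpha=\pm1$ chosen at time $0$. Then $V(\mu)=0$, while $V(\pi)\ge(\mu_+(g)-\mu_-(g))/2-\eps$.
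\end{remark}

\section{Proof of Theorem \ref{thm.forward}}\label{sect.pf1}

Write $\osc_b(x)=\sup_{|t-s|\le b}|x_t-x_s|$. We use the Burkholder--Davis--Gundy (BDG) inequalities. We also use the exponential inequality $\PP(\|z\|\ge y,\ \qv z_1\le v)\le2e^{-y^2/2v}$ for real continuous local martingales started at $0$. By a union bound over intervals of length $b\le1$, it gives
\begin{equation}\label{eq.osc}
\EE\exp\big(c\osc_b(z)^2/b\big)\le C/b
\end{equation}
for every Brownian integral $z$ whose integrand is bounded by $C$. In particular $\|\osc_h(z)\|_q\le\eps$. If $Y\sim\pi\in\calM_q(\eps)$, it follows that $\|\osc_h(Y)\|_q\le C\eps$.

\begin{lemma}\label{lemma.stab}
Let $B$ be a Brownian motion and $y$ an adapted c\`adl\`ag process in the same filtration. Put $\widetilde X=\int\sigma(\lfloor t\rfloor,y)\,dB_t$, and let $X'$ solve \eqref{eq.sde} with $B$ in place of $W$. Then $\|X'-y\|_q\le C(\|\widetilde X-y\|_q+\eps)$.
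\end{lemma}

\begin{proof}
Let $w_t=\sup_{s\le t}|X'_s-\widetilde X_s|$. The two integrands differ at time $t$ by at most $K(\sqrt h+\osc_h(X')+w_t+\|\widetilde X-y\|)$. By BDG,
\[
\|w_t\|_q\le C\Big\|\Big(\int_0^tw_s^2ds\Big)^{1/2}\Big\|_q+C\big(\|\widetilde X-y\|_q+\eps\big).
\]
Use $(\int_0^tw_s^2ds)^{1/2}\le w_t/(2C)+C\int_0^tw_sds$ and Gronwall's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.forward}]
We work on the space of Lemma \ref{lemma.clock}. The plan is to restart Proposition \ref{prop.split} with a larger $\delta$ whenever regularity fails.

Let $\delta_m=2^m\sqrt\eps$ for $0\le m\le\bar m$, where $\bar m\le C\ell$ is the first index with $\delta_{\bar m}\ge\eps^{1/4}$. Let $\tau_m$ be the largest $t\le1$ such that $M$ is $\delta_m$-regular on $[0,t)$. These stopping times increase with $m$, and $\PP(\tau_m<1)\le C4^{-mq}$. Set $\varsigma_0=0$ and $\varsigma_{m+1}=\lceil\tau_m\rceil$.

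Apply Proposition \ref{prop.split} conditionally on each event $\{\varsigma_m=t_i\}$, $i<n$, with time origin $t_i$. We obtain variables $(\zeta_i)_{t_i\ge\varsigma_m}$ that have the driver property from time $\varsigma_m$ on, and such that
\begin{equation}\label{eq.stage}
\|\err_{\varsigma_m,\tau_m\vee\varsigma_m}(M)\|_q\le C\ell^4\delta_m^{2\gamma}\,\PP(\varsigma_m<1)^{1/q}\le C\ell^4\eps^\gamma4^{-m(1-\gamma)}.
\end{equation}

We join these drivers successively. Given $\calF_1$, draw $(\zeta_i)_{t_i<\varsigma_m}$ from its conditional law given $\calF_{\varsigma_m}$ under the driver built so far. Independently, draw $(\zeta_i)_{t_i\ge\varsigma_m}$ from its conditional law given $\calF_1$ under the new driver.

The joint law of $\calF_{\varsigma_m}$ and the old variables is unchanged. This preserves the earlier bounds \eqref{eq.stage}, and also the driver property on $\{t_i<\varsigma_m\}$. On $\{t_i\ge\varsigma_m\}$, integrating a test function of the old variables produces an $\calF_{t_i}$-measurable factor, so the driver property holds there too.

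Each passage from $\lfloor\tau_m\rfloor$ to $\lceil\tau_m\rceil$ adds an error of at most $\osc_h(Y)+K\max_i|\zeta_i|$, whose $L^q$ norm is at most $C\eps$. The event $\{\tau_{\bar m}<1\}$ has probability at most $C\eps^{q/2}$. On it we bound the whole error by
\[
2\|Y-X\|+2\|X\|+\max_j\Big|\sum_{i<j}\sigma_{t_i}\zeta_i\Big|,
\]
where $X\sim\mu$ and $\|Y-X\|_q\le2\eps$. The last two terms are sub-Gaussian, so this event contributes at most $C\sqrt{\ell\eps}$ in $L^q$. Summing \eqref{eq.stage} gives $\|\err_{0,1}(M)\|_q\le C\ell^4\eps^\gamma$.

Now interpolate the partial sums of the $\zeta_i$ by independent Brownian bridges. The result $B$ is a Brownian motion in the filtration $\calF_{\lfloor t\rfloor}\vee\sigma(B^t)$, to which $Y$ is adapted. Since $M_{t_i}=Y_{t_{i+1}}$ and $\|M_0\|_q\le C\eps$, we have $\|Y-\int\sigma_t\,dB_t\|_q\le C\ell^4\eps^\gamma$. By Lemma \ref{lemma.stab}, the solution $X'$ of \eqref{eq.sde} driven by $B$ satisfies $\|X'-Y\|_q\le C\ell^4\eps^\gamma$.

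Since $\sigma$ is invertible, $X'$ and $B$ generate the same completed filtration. The increments of $B$ after $t$ are independent of $(B^t,Y^t)$. Hence the coupling is causal from $X'$ to $Y$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma.clock}}

\begin{proof}
Take $Y^{t_1}$ with its law under $\pi$, and an independent real Brownian motion $\beta$. For $1\le i<n$, generate $Y^{t_{i+1}}$, with the correct conditional law, as a measurable function of $Y^{t_i}$ and $\beta_{t_i}-\beta_{t_{i-1}}$. Let $\calF_t$ be the augmentation of $\sigma(Y^{t_1},\beta^t)$ and put $M_t=\EE[Y_1|\calF_t]$.

Martingales in this filtration are continuous. Moreover $M_{t_i}=Y_{t_{i+1}}$ and $|M_t-M_{\lfloor t\rfloor}|\le\EE[\osc_h(Y)|\calF_t]$. On an extension of the space, take $X\sim\mu$ with $\|Y-X\|_q\le2\eps$. It need not be adapted. By Doob's maximal inequality and \eqref{eq.osc}, outside an event of probability $C(\eps/\delta^2)^q$,
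\[
\|M-X\|+\|Y-X\|\le\delta^2,\qquad\osc_b(X)\le C\sqrt{\ell b}\quad\text{for all }b\ge h.
\]
These bounds imply
\begin{equation}\label{eq.mod}
\osc_b(X)+\osc_b(M)+\osc_b(a)\le C_1\sqrt{\ell b}\quad(b\ge\delta^4),\qquad|\sigma\sigma^\top(t,X)-a_t|\le C\delta^2.
\end{equation}
This proves the first part of \eqref{eq.regular}.

For the second part, fix a dyadic $\theta\in[\delta^{4/3},1]$ and grid points $s<t\le s+\theta$. Put $b=\delta^2\sqrt\theta\ge\delta^4$, and split $[s,t]$ into $m$ equal pieces, where $\theta/b\le m\le2\theta/b$. Note that $m\ge\ell$. Let $\mathsf V(x)=\sum\Delta x\,\Delta x^\top$ be the realized covariance of a path along this partition.

Freeze $M$ within each piece once it has moved by $2C_1\sqrt{\ell b}$. This has no effect when \eqref{eq.mod} holds. After freezing, the terms $\Delta M\Delta M^\top-\Delta\qv M$ are martingale differences. They have bounded conditional exponential moments at scale $C\ell b$, by the energy inequality for the quadratic variation of a bounded continuous martingale. Bernstein's inequality for martingales gives
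\[
\big|\mathsf V(M)-(\qv M_t-\qv M_s)\big|\le C\ell b\sqrt{m\ell}\le C\ell^{3/2}\delta\theta^{3/4}
\]
outside a further event of probability $\eps^{q+7}$. The same argument applies to $X$ in its own filtration. Pathwise,
\[
|\mathsf V(M)-\mathsf V(X)|\le Cm\delta^2\sqrt{\ell b}\le C\sqrt\ell\,\delta\theta^{3/4}.
\]
Together with \eqref{eq.mod}, this yields $|U_t-U_s|\le C\ell^{3/2}\delta\theta^{3/4}$.

Take a union bound over the at most $C\ell n^2$ triples $(\theta,s,t)$. Since $\qv M$ is increasing in the positive semidefinite order and $h\le\delta\theta^{3/4}$, the estimate extends, with a larger $C$, to times off the grid and to all $\theta$. Finally, $C\ell^{3/2}\le\ell^2$ for small $\eps$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.buffer}}

\begin{proof}
Put $D=(\qv N-A)_{\cdot\wedge\tau}$, with $D=0$ at negative times. Choose a multiple $b$ of $h$ in $[r/2,r]$, and let $\Gamma_t=(D_{jb}-D_{(j-1)b})/b$ on $[jb,(j+1)b)$. Then $|\Gamma|\le2r$ and $|\int_0^t\Gamma_sds-D_t|\le2r^2$. Hence
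\[
v_t=3r^2I+\int_0^t(a_s+\Gamma_s)\,ds-\qv N_{t\wedge\tau}
\]
satisfies $v_t\ge r^2I$ for all $t$, and $v_t\le5r^2I$ for $t\le\tau$. Define the $\calF_{t_i}$-measurable Gaussian laws
\[
\nu_i=\calN(N_{t_i\wedge\tau},v_{t_i}),\qquad g_i=\calN\big(0,h(a_{t_i}+\Gamma_{t_i})\big).
\]
For each $\xi\in\RR^k$, the process $\exp(\mathrm i\,\xi\cdot N_{t\wedge\tau}+\frac12\xi^\top\qv N_{t\wedge\tau}\xi)$ is a bounded martingale. Comparing characteristic functions gives
\begin{equation}\label{eq.heat}
\EE_\QQ[\nu_{i+1}|\calF_{t_i}]=\nu_i*g_i.
\end{equation}

Let $k_i(z,\cdot)$ be the conditional law of $Z$ given $Z+Z'=z$, where $(Z,Z')\sim\nu_i\otimes g_i$. This kernel is $\calF_{t_i}$-measurable. Given $\calF_1$, draw $Z_n\sim\nu_n$, and then $Z_i\sim k_i(Z_{i+1},\cdot)$ for $i=n-1,\dots,0$.

Suppose that $Z_{i+1}$ has conditional law $\nu_{i+1}$ given $\calF_{t_{i+1}}$. By \eqref{eq.heat}, the pair $(Z_i,Z_{i+1}-Z_i)$ then has conditional law $\nu_i\otimes g_i$ given $\calF_{t_i}$. By backward induction this holds for all $i$. The variables $Z_{i-1},\dots,Z_0$ are generated from $Z_i$ by $\calF_{t_i}$-measurable kernels. So $Z_{i+1}-Z_i$ has conditional law $g_i$ given $\calF_{t_i}$ and $Z_0,\dots,Z_i$.

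Set $\widetilde\sigma=\sigma(I+\sigma^{-1}\Gamma\sigma^{-\top})^{1/2}$, so that $\widetilde\sigma\widetilde\sigma^\top=a+\Gamma$ and $|\widetilde\sigma-\sigma|\le Cr$. Then $\zeta_i=\widetilde\sigma_{t_i}^{-1}(Z_{i+1}-Z_i)$ defines a driver, and
\[
\err_{0,\tau}(N)\le2\max_{t_i\le\tau}|Z_i-N_{t_i}|+\max_j\Big|\sum_{i<j}(\widetilde\sigma_{t_i}-\sigma_{t_i})\zeta_i\Big|.
\]
On $\{t_i\le\tau\}$, the vector $Z_i-N_{t_i}$ is conditionally centered Gaussian with covariance at most $5r^2I$. The first term therefore has $L^q$ norm at most $Cr\sqrt{\log n}$. By BDG, the second has $L^q$ norm at most $Cr$.
\end{proof}

\subsection{Proof of Proposition \ref{prop.split}}

\begin{proof}
If $q\ge2$, apply Proposition \ref{prop.buffer} to $M$ with $r=\ell^2\delta^{4/5}$, for which $\ell^2\delta r^{3/4}\le r^2$.

Let $q<2$. We may assume that $M_0=0$, and we stop all processes at $\tau$. For $\theta\ge\delta^{4/3}$ we have $\ell^2\delta\theta^{-1/4}\le1/\ell$. By \eqref{eq.regular}, the increment of $\tr\qv M$ over an interval of length $\theta$ is at most $C\theta$, and
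\begin{equation}\label{eq.block}
|\qv M_{s+\theta}-\qv M_s-\theta a_s|\le2\theta/\ell\qquad\text{if }\delta^{4/3}\le\theta\le\ell^{-4}\text{ and }s+\theta\le\tau.
\end{equation}
Define
\[
r_j=4^{-j}\ell^{-4}\delta^{\frac{8(q-1)}{11q-7}},\qquad\theta_j=r_j^{3/2},\qquad\eta_j=\ell^2\delta\theta_j^{-1/4},\qquad p_j=\frac{\ell^2\eta_j}{\sqrt{r_j}}=\ell^4\delta r_j^{-7/8}
\]
for $0\le j\le J$, where $J$ is the last index with $\theta_J\ge\delta^{4/3}$. Then $1\le J\le C\ell$ and $\sum_jp_j\le C\ell^4\delta^{2/9}\le1/\ell$. A \emph{$b$-block} is an interval $[s,s+b)$ with $s\in b\mathbb Z$.

\medskip\noindent\emph{Step 1: correcting the quadratic variation at scale $\theta_j$.}
Define recursively, on each $\theta_j$-block with left endpoint $s$,
\[
G^j=I-\frac{D^j_sa_s^{-1}}{2\theta_j},\qquad D^j_t=\int_0^tG^j\,d\qv M\,(G^j)^\top-A_t.
\]
Put $g=G^j-I$ and let $\Delta$ denote increments from $s$. Then
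\[
\Delta D^j=\Delta U+g\,\Delta\qv M+\Delta\qv M\,g^\top+g\,\Delta\qv M\,g^\top,\qquad\theta_j(ga_s+a_sg^\top)=-D^j_s.
\]
If $|D^j_s|\le2\eta_j\theta_j$ and $s+\theta_j\le\tau$, then \eqref{eq.block} gives $|D^j_{s+\theta_j}|\le\eta_j\theta_j+C|D_s^j|/\ell\le2\eta_j\theta_j$. By induction, at all times up to $\tau$,
\begin{equation}\label{eq.GD}
|G^j-I|\le C\eta_j,\qquad|D^j|\le C\eta_j\theta_j.
\end{equation}

For $j\ge1$ let $H^j=G^j-G^{j-1}$, so that $|H^j|\le C\eta_j$. Stop earlier, if necessary, when $|\int_s^tH^jdM|$ reaches $\ell\eta_j\sqrt{r_j}$ for some $j$, where $s$ is the left endpoint of the $r_j$-block containing $t$. We still call the stopping time $\tau$. By the exponential inequality and a union bound, it has changed with probability at most $e^{-c\ell^2}$.

\medskip\noindent\emph{Step 2: drifts that keep successive corrections close.}
Set $M^0=M$ and $N^0=\int G^0dM$. For $1\le j\le J$ define
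\[
M^j=M^{j-1}-\int d\qv M\,u^j,\qquad N^j=\int G^jdM^j,\qquad e^j=N^j-N^{j-1},
\]
where $u^j=a_s^{-1}e^j_s/r_j$ on the $r_j$-block with left endpoint $s$. We claim that
\begin{equation}\label{eq.eu}
|e^j|\le C\ell\eta_j\sqrt{r_j},\qquad|u^j|\le Cp_j/\ell.
\end{equation}
Assume this for smaller indices, so that $\sum_{i<j}|u^i|\le1$. Within a block,
\[
e^j_t-e^j_s=\int_s^tH^jdM^{j-1}-\int_s^tG^j\,d\qv M\,u^j.
\]
The first integral is bounded by $\ell\eta_j\sqrt{r_j}+C\eta_jr_j\le2\ell\eta_j\sqrt{r_j}$. The second is $O(|e^j_s|)$. Over a full block it equals $e^j_s+O(|e_s^j|/\ell)$, by \eqref{eq.block} and \eqref{eq.GD}. Hence $|e^j_s|\le4\ell\eta_j\sqrt{r_j}$ at all block endpoints up to $\tau$. This proves \eqref{eq.eu}, with a constant independent of $j$.

\medskip\noindent\emph{Step 3: splitting the measure.}
With $\calE$ the stochastic exponential, put
\[
\rho^j=(1-2p_j)\,\calE\Big(\int u^j\cdot dM^{j-1}\Big),\qquad\Pi^0=1,\qquad\Pi^j=\rho^1\cdots\rho^j.
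\]
Expanding the logarithm shows that $\Pi^j$ is a constant multiple of $\calE(\int(u^1+\dots+u^j)\cdot dM)$. By It\^o's product rule, $\Pi^j$ and $\Pi^jN^j$ are local $\PP$-martingales.

We have $\log(\rho^j/\rho^j_0)=\int u^j\cdot dM+O(p_j/\ell)$, and the integral has quadratic variation at most $Cp_j^2/\ell^2$. So we may decrease $\tau$ once more, on an event of probability at most $e^{-c\ell^2}$, to ensure that
\[
p_j\le1-\rho^j\le3p_j\qquad(1\le j\le J).
\]
The processes $Z^j=\Pi^{j-1}-\Pi^j$, $1\le j\le J$, and $Z^{J+1}=\Pi^J$ are now positive martingales with sum $1$. Setting $w_j=Z_0^j$ and $\QQ_j=Z_1^j\,\PP/w_j$, we obtain
\[
\PP=\sum_{j=1}^{J+1}w_j\QQ_j,\qquad w_j\le2p_j\quad(j\le J).
\]
For $j\le J$, the process
\[
\widetilde N^j=\frac{\Pi^{j-1}N^{j-1}-\Pi^jN^j}{Z^j}=N^{j-1}-\kappa^je^j,\qquad\kappa^j=\frac{\rho^j}{1-\rho^j},
\]
is a continuous local $\QQ_j$-martingale. So is $\widetilde N^{J+1}=N^J$ under $\QQ_{J+1}$.

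\medskip\noindent\emph{Step 4: the quadratic variation of each component.}
Fix $1\le j\le J$ and drop this index from $r,\theta,\eta,p,\rho,\kappa,H,e,u$. Recall that $1+\kappa\le1/p$ and $\eta/p=\sqrt r/\ell^2$. Up to a process of finite variation, $d\widetilde N^j=\widetilde G\,dM$, where
\[
\widetilde G=G^{j-1}-\kappa H-\kappa(1+\kappa)\,eu^\top.
\]
By \eqref{eq.GD} and \eqref{eq.eu}, $\kappa(1+\kappa)(|H|^2+|e||u|)\le Cr/\ell^2$. Put $F=D^j-D^{j-1}$. Expanding $\widetilde G\,d\qv M\,\widetilde G^\top$ gives
\begin{equation}\label{eq.newclock}
d\big(\qv{\widetilde N^j}-A\big)=dD^{j-1}-\kappa\,dF+O(r/\ell^2)\,d\tr\qv M.
\end{equation}
Over an interval of length at most $r$, the first and last terms contribute at most $Cr^2/\ell^2$.

For the middle term, note that $|F|\le C\eta\theta$, and that the total variation of $F$ over an interval of length $\theta$ is at most $C\eta\theta$. Such an interval meets at most two $r$-blocks. So \eqref{eq.regular} and \eqref{eq.eu} give $\osc_\theta(\rho)\le Cp\sqrt\theta$, and hence $\osc_\theta(\kappa)\le C\sqrt\theta/p$. Cut the interval of integration into at most $2r/\theta$ pieces of length at most $\theta$, freeze $\kappa$ on each piece, and sum by parts. The result is
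\[
\Big|\int\kappa\,dF\Big|\le C\frac{\eta\theta}p+C\,\frac r\theta\cdot\frac{\sqrt\theta}p\cdot\eta\theta=\frac{C\sqrt r}{\ell^2}\big(\theta+r\sqrt\theta\big)\le\frac{Cr^2}{\ell^2}.
\]
By \eqref{eq.newclock}, $\widetilde N^j$ satisfies the hypothesis of Proposition \ref{prop.buffer} under $\QQ_j$ with $r=r_j$. Since $|D^J|\le C\ell^2\delta^2$, the last component satisfies it with $r=r_{J+1}:=\ell^2\delta$.

\medskip\noindent\emph{Step 5: mixing the drivers.}
Take the driver given by Proposition \ref{prop.buffer} for each $\QQ_j$, and mix with the weights $w_j$. The numbers $\eta_j\sqrt{r_j}$ decrease geometrically and $\ell\sqrt{r_0}\le1$. So \eqref{eq.eu} gives $\|\widetilde N^j-N^0\|\le C(\eta_0+r_j)$. By BDG under $\PP$, $\|N^0-M\|_q\le C\eta_0$. Therefore
\[
\EE\big[\err_{0,\tau}(M)^q\big]\le C\Big(\eta_0^q+\ell^{q/2}\sum_{j=1}^Jp_jr_j^q+(\ell^{5/2}\delta)^q\Big).
\]
Here $\eta_0=\ell^{7/2}\delta^{2\gamma}$. Since $q>7/8$, the sum is geometric, and the second term is at most
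\[
C\ell^{q/2+4}\delta\,r_0^{q-7/8}=C\ell^{(15-7q)/2}\delta^{2\gamma q}\le C\ell^{4q}\delta^{2\gamma q}.
\]

It remains to restore the original $\tau$. The error up to that time is at most $\ell+\max_j|\sum_{i<j}\sigma_{t_i}\zeta_i|$, which has $L^{2q}$ norm at most $C\ell$. The stopping time was changed with probability at most $2e^{-c\ell^2}$. By Cauchy--Schwarz, this adds at most $\eps$ to the $L^q$ error.
\end{proof}

\section{Proof of Theorem \ref{thm.reverse}}\label{sect.pf2}

Let $\lambda=1/\eps$, and let $W'$ be a Brownian motion independent of everything else. For $y\in\DD$, define the \emph{tracker} $S=S(y)$ by
\begin{equation}\label{eq.tracker}
dS_t=\lambda a_t(y_t-S_t)\,dt+\sigma_t\,dW'_t,\qquad S_0=0,
\end{equation}
where now $\sigma_t=\sigma(\lfloor t\rfloor,S)$ and $a_t=\sigma_t\sigma_t^\top$. The equation is linear on each grid interval. Its law is equivalent to the law $\nu$ of the solution without drift.

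We need a deterministic estimate. If $x_t=x_0-\lambda\int_0^ta_s(x_s-w_s)\,ds+z_t$ with $z$ continuous and $z_0=0$, then
\begin{equation}\label{eq.damp}
\|x\|\le C\big(|x_0|+\|w\|+\osc_{1/\lambda}(z)\big).
\end{equation}
Indeed, on $[s,s+1/\lambda]$ the function $x_t-(z_t-z_s)$ solves a linear equation with damping at least $\lambda/K^2$. This gives $|x_t|\le e^{-\lambda(t-s)/K^2}|x_s|+C(\|w\|+\osc_{1/\lambda}(z))$, and we iterate.

The next lemma says that the tracker of the benchmark is statistically close to $\nu$.

\begin{lemma}\label{lemma.tracker}
Let $X\sim\mu$. If $\Phi\ge0$ and $\int e^\Phi d\nu\le2$, then $\EE e^{c\Phi(S(X))}\le\lambda^C$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.reverse}]
Take $Y\sim\pi$ and $X\sim\mu$ with $\|Y-X\|_q\le2\eps$, and let $S=S(Y)$. Applying \eqref{eq.damp} to $S-X$ gives
\begin{equation}\label{eq.SX}
\|S-X\|\le C\Big(\|Y-X\|+\osc_{1/\lambda}(X)+\osc_{1/\lambda}\Big(\int\sigma_t\,dW'_t\Big)\Big).
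\end{equation}
By \eqref{eq.osc}, $\|S-Y\|_q\le C\sqrt{\ell\eps}$.

Let $(\calS_t)$ be the augmented filtration of $S$. Under $\nu$ it is Brownian, and the law of $S$ is equivalent to $\nu$. Hence all $(\calS_t)$-martingales are continuous. Put
\[
\widehat Y_t=\EE[Y_1|\calS_t]=\EE[Y_t|\calS_t],\qquad e=\widehat Y-S.
\]
By the innovation theorem \cite{LS}, there is an $(\calS_t)$-Brownian motion $B$ such that $dS=\lambda ae\,dt+\sigma\,dB$. We show that the drift has a small integral.

\medskip\noindent\emph{Step 1: the energy of the drift.}
View $e$ as an adapted functional of $S$ and set
\[
\Lambda=\exp\Big(\lambda\int_0^1e\cdot dS-\frac{\lambda^2}2\int_0^1e^\top ae\,dt\Big),\qquad\Phi=\log^+\Lambda.
\]
Under $\nu$, $\Lambda$ is a stochastic exponential, so $\int e^\Phi d\nu\le2$. For fixed paths $x,y$, Girsanov's theorem shows that the density of the law of $S(y)$ with respect to that of $S(x)$ has second moment at most $\exp(K^2\lambda^2\|y-x\|^2)$. Condition on $(X,Y)$, and use Cauchy--Schwarz and Lemma \ref{lemma.tracker}:
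\[
\EE\exp\Big(\frac c2\Phi(S)-\frac{K^2\lambda^2}2\|Y-X\|^2\Big)\le\lambda^C.
\]
Thus $\|\Phi(S)^{1/2}\|_q\le C\sqrt\ell$. With $u=\lambda\sigma^\top e$ we have
\[
\frac14\int_0^1|u|^2dt=\log\Lambda+\Psi,\qquad\Psi=-\int_0^1u\cdot dB-\frac14\int_0^1|u|^2dt,
\]
and $\EE e^{\Psi/2}\le1$. It follows that $\Xi=(\lambda\int_0^1|e_t|^2dt)^{1/2}$ satisfies $\|\Xi\|_q\le C\sqrt{\ell\eps}$.

\medskip\noindent\emph{Step 2: cancellation from the martingale property.}
The process $m=\widehat Y-\widehat Y_0-\int\sigma\,dB$ is a continuous martingale, and $de=-\lambda ae\,dt+dm$. By It\^o's formula,
\[
\tr\qv m_t\le|e_t|^2+2K^2\Xi^2-2\int_0^te\cdot dm.
\]
For $\frac12\le p\le q$, BDG and Cauchy--Schwarz give
\[
\Big\|\,\Big\|\int e\cdot dm\Big\|^{1/2}\Big\|_p\le C\|e\|_p^{1/2}\,\big\|(\tr\qv m_1)^{1/2}\big\|_p^{1/2}.
\]
After localization we absorb the last factor and obtain $\|m\|_p\le C(\|e\|_p+\|\Xi\|_p)$. Since $S-\int\sigma\,dB=m-e+e_0$, the variable $\Theta=\|S-\int\sigma\,dB\|$ satisfies the same bound.

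We have $|e_t|\le\EE[\,\|Y-S\|\mid\calS_t]$. If $q>1$, take $p=q$. Doob's inequality then gives $\|\Theta\|_q\le C\sqrt{\ell\eps}$.

If $q=1$, take $p=1-1/\ell$. The weak form of Doob's inequality gives $\EE\|e\|^p\le\ell\,(\EE\|Y-S\|)^p$, so that $\EE\Theta^p\le C\ell^{3/2}\sqrt\eps$. On $\{\Theta\le1/\eps\}$ we have $\Theta\le3\Theta^p$. By \eqref{eq.SX}, $\Theta$ is at most $C\|Y-X\|$ plus a sub-Gaussian variable, so $\EE[\Theta\1_{\{\Theta>1/\eps\}}]\le C\eps$.

In both cases $\|\Theta\|_q\le C\ell^{3/2}\sqrt\eps$. Let $X'$ solve \eqref{eq.sde} driven by $B$. By Lemma \ref{lemma.stab},
\begin{equation}\label{eq.XS}
\|X'-S\|_q+\|S-Y\|_q\le C\ell^{3/2}\sqrt\eps.
\end{equation}
The process $X'$ has law $\mu$ and is adapted to $(\calS_t)$. Moreover $S^t$ is a function of $Y^t$ and the independent path $W'$. So the coupling is causal from $Y$ to $X'$.
\end{proof}

\subsection{Proof of Lemma \ref{lemma.tracker}}

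\begin{proof}
Let $X$ solve \eqref{eq.sde} and let $S=S(X)$. Take an independent $G_0\sim\calN(0,I/\lambda)$ and define
\[
dG=-\lambda aG\,dt+\sigma\,(dW-dW'),\qquad R=X-S-G.
\]
Then $R_0=-G_0$ and $dR=-\lambda aR\,dt+b\,dW$, where $b_t=\sigma(t,X)-\sigma_t$.

We have $|b|\le2K$ and $\|b\|\le K(\sqrt h+\osc_h(X)+\|X-S\|)$. By \eqref{eq.damp} and \eqref{eq.osc}, $\EE\exp(c\lambda\|b\|^2)\le\lambda^C$. It\^o's formula gives
\[
\frac{2\lambda^2}{K^2}\int_0^1|R|^2dt\le\lambda|G_0|^2+k\lambda\|b\|^2+z_1,\qquad z=2\lambda\int R\cdot b\,dW.
\]
Since $\qv z_1\le C\lambda^2\int_0^1|R|^2dt$, half of the left side is at most $\lambda|G_0|^2+k\lambda\|b\|^2+(z_1-c_1\qv z_1)$ for a small constant $c_1$. Also $\EE\exp(2c_1(z_1-c_1\qv z_1))\le1$. By H\"older's inequality, $u=\lambda\sigma^\top R$ satisfies
\begin{equation}\label{eq.expu}
\EE\exp\Big(c\int_0^1|u|^2dt\Big)\le\lambda^C.
\end{equation}

By \eqref{eq.damp}, $\|R\|$ is sub-Gaussian. Novikov's criterion on short intervals shows that $Z=\calE(-\int u\cdot d(W+W'))$ is a martingale. Under $\QQ=Z_1\PP$, the processes $\widetilde W=W+\int u\,dt$ and $\widetilde W'=W'+\int u\,dt$ are independent Brownian motions, independent of $G_0$, and
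\[
dS=\lambda aG\,dt+\sigma\,d\widetilde W',\qquad dG=-\lambda aG\,dt+\sigma\,(d\widetilde W-d\widetilde W').
\]

We claim that under $\QQ$ the variable $G_t$ is $\calN(0,I/\lambda)$ and independent of $S^t$. Suppose this holds at $t_i$ and condition on $S^{t_i}$. On $[t_i,t_{i+1}]$ the pair $(S-S_{t_i},G)$ is then centered Gaussian, and the covariance $I/\lambda$ is stationary for $G$. The cross-covariance $\chi(t)=\EE_\QQ[G_t(S_t-S_{t_i})^\top\mid S^{t_i}]$ solves
\[
\chi'=-\lambda a\chi+a-a,\qquad\chi(t_i)=0,
\]
so it vanishes. For $t_i\le s\le t$, the covariance of $G_t$ and $S_s-S_{t_i}$ is $e^{-\lambda a(t-s)}\chi(s)=0$. This proves the claim by induction.

Thus, under $\QQ$, the process $S$ has no drift in its own filtration, and its law is $\nu$. By H\"older's inequality,
\[
\EE e^{c\Phi(S)}\le\big(\EE_\QQ e^{\Phi(S)}\big)^c\big(\EE Z_1^{-c'}\big)^{1-c},\qquad c'=\frac c{1-c}.
\]
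By Cauchy--Schwarz, $(\EE Z_1^{-c'})^2\le\EE\exp\big((4c'^2+2c')\int_0^1|u|^2dt\big)$. For small $c$, \eqref{eq.expu} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm.lower}}\label{sect.pf3}

\begin{proof}
Since $\calC_q$ increases with $q$, we may assume $q\le2$. By appending independent Brownian coordinates, we may assume $k=1$.

Let $\eta$ be the largest power of $1/2$ with $17\eta^{1/\gamma}\le\eps$. Let $R$ be the largest number $4^{-j}$, $j\ge0$, not exceeding $\eta^{2(q-1)/(2q-1)}$. Put $\theta=R^{3/2}$ and $m=1/\theta$. Then
\begin{equation}\label{eq.param}
\eta\ge c\eps^\gamma,\qquad17\eta^2\sqrt\theta\le\eps,\qquad\eta\le\sqrt R,\qquad R^{1/2-q}\eta^q\le C\eta.
\end{equation}
We divide $[0,1]$ into \emph{windows} of length $R$, these into \emph{blocks} of length $\theta$, and these into \emph{cells} of length $b=64\eta^2\theta$.

\medskip\noindent\emph{Step 1: a martingale with advance knowledge of its variance.}
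Under $\PP_0$, let $W$ be a Brownian motion and let $s_1,\dots,s_m$ be independent fair signs, independent of $W$ and known at time $0$. Let $\phi(x)=e^{-1/2}-\cos x$. For a standard normal $\xi$,
\[
\EE\phi(\xi)=\EE[\xi\phi(\xi)]=0,\qquad\EE[\xi^2\phi(\xi)]=e^{-1/2}.
\]
Let $\sqrt b\,\xi_1,\sqrt b\,\xi_2,\dots$ be the increments of $W$ over the cells of block $i$. Put $Z^i=\eta\sum_j\chi_j\phi(\xi_j)$, where $\chi_j$ is the indicator that all earlier partial sums of $Z^i$ have modulus less than $1/4$. Then $|Z^i|\le1/2$, and $\EE_0\chi_j\ge3/4$ by Kolmogorov's inequality. Define
\[
\PP=\prod_{i=1}^m(1+s_iZ^i)\,\PP_0.
\]
Averaging over the signs shows that $W$ still has Wiener law under $\PP$.

For $t$ in cell $j$ of block $i$, let $\sqrt b\,x$ be the increment of $W$ since the start of the cell, and let $bv$ be the time remaining in the cell. Put $Z^i_t=\EE_0[Z^i|W^t]$. Under $\PP$, the conditional mean of $W$ at the end of the cell, given the signs and $W^t$, is
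\[
W_t+\frac{s_i\eta\chi_j\sqrt b\;ve^{-v/2}\sin x}{1+s_iZ_t^i}.
\]
The second term vanishes at both ends of the cell, so this formula defines a continuous $\PP$-martingale on $[0,1]$. Add $\eta^2\sqrt\theta\sum_is_i3^{-i}$ to it and call the result $M$. Let $\pi$ be the law of $M$.

The initial value $M_0$ determines all the signs, and $\|M-W\|\le17\eta^2\sqrt\theta\le\eps$. By It\^o's formula, $d\qv M/dt=1+O(\eta)$. The increments $\Delta_iM$ over blocks equal those of $W$, and
\begin{equation}\label{eq.signal}
\EE\big[s_i((\Delta_iM)^2-\theta)\big]=\EE_0\big[Z^i(\Delta_iW)^2\big]=\eta b\,e^{-1/2}\sum_j\EE_0\chi_j\ge\eta\theta/3.
\end{equation}

\medskip\noindent\emph{Step 2: an identity for causal couplings.}
Let $(B,M)$ be any causal coupling from Wiener measure to $\pi$. Then $B$ is a Brownian motion in the joint filtration, and $M$ is a martingale in its own filtration. From now on, the subscript $i$ refers to time $i\theta$. Put
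\[
e_i=B_i-M_i,\qquad e^*=\max_i|e_i|,\qquad D=\|e^*\|_q,\qquad T=\min\{i\ge0:|e_i|>R\},
\]
with $\min\varnothing=\infty$. Let $w=(D/R)^q$. Since $1\le q\le2$,
\begin{equation}\label{eq.markov}
\PP(T<\infty)\le w,\qquad\EE[e^*\1_{\{T<\infty\}}]\le wR,\qquad\EE[(e^*\wedge R)^2]\le wR^2.
\end{equation}
Let $\bar\imath$ be the last block of the window containing block $i$. With all sums restricted to $1\le i\le m$, define
\[
N_j=\sum_{i\le j}s_i\Delta_iM,\qquad\Sigma_j=\sum_{i\le j}s_i\big((\Delta_iM)^2-\theta\big),\qquad\Xi_j=\sum_{i\ge j}(M_{\bar\imath}-M_i)\Delta_iN.
\]

By the exponential inequality, outside an event of probability $e^{-c\ell^2}$, the block increments of $B$ and $M$ are at most $\ell\sqrt\theta$, the oscillation of $N$ in each window is at most $\ell\sqrt R$, and
\[
|N_m|\le\ell,\qquad\max_j|\Sigma_j|+\max_j|\Xi_j|\le C\ell^2\sqrt R.
\]
For the last bound, note that $\Xi_j$ is a stochastic integral against $M$ whose integrand is an increment of $N$ within a window. Likewise, $\Sigma_j$ is $O(\eta)$ plus an integral whose integrand is at most $2\osc_\theta(M)$. All variables below have second moments bounded by a power of $1/\eps$. The exceptional event therefore contributes $o(\eta)$ to each expectation, and we omit these terms until the end.

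Square the identity $e_i+\Delta_iM=e_{i-1}+\Delta_iB$, multiply by $s_i\1_{\{T\ge i\}}$, take expectations and sum over $i$:
\begin{equation}\label{eq.identity}
\EE\Sigma_{T\wedge m}=-2\,\EE\sum_{i\le T}e_i\Delta_iN-\EE\sum_{i\le T}s_i(e_i^2-e_{i-1}^2).
\end{equation}

\medskip\noindent\emph{Step 3: estimating the terms.}
By \eqref{eq.signal} and \eqref{eq.markov}, the left side is at least $\eta/3-C\ell^2w\sqrt R$.

If $1\le T<\infty$, then $|e_T|\le R+2\ell\sqrt\theta$. So the terms $e_T\Delta_TN$ and $e_T^2$ contribute at most $C\ell D$. The other squares contribute at most $2(m+1)wR^2\le4w\sqrt R$.

It remains to bound $\EE\sum_{i<T}e_i\Delta_iN$. The two martingale properties give
\[
\EE\sum_ie_i\Delta_iN=\EE[e_mN_m],
\]
which is at most $\ell D$ in modulus. Next, $\1_{\{T\le i\}}\Delta_iN$ is known at time $i\theta$ in the joint filtration, so it is orthogonal to $B_{\bar\imath}-B_i$. Hence
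\[
\EE\sum_{i\ge T}e_i\Delta_iN=\EE\sum_{i\ge T}e_{\bar\imath}\,\Delta_iN+\EE\big[\Xi_T\1_{\{T<\infty\}}\big].
\]
There are $1/R$ windows, so the first sum on the right is bounded by $e^*\1_{\{T<\infty\}}\ell/\sqrt R$. By \eqref{eq.markov}, both expectations on the right are at most $C\ell^2w\sqrt R$ in modulus.

Insert these bounds into \eqref{eq.identity} and use \eqref{eq.param}:
\[
\frac\eta3-o(\eta)\le C\ell D+C\ell^2\sqrt R\,(D/R)^q\le C\ell^2\eta\big(D/\eta+(D/\eta)^q\big).
\]
Thus $\|B-M\|_q\ge D\ge c\eta/\ell^2\ge c\,\ell^{-2}\eps^\gamma$.
\end{proof}

\section{Proof of Theorem \ref{thm.value}}\label{sect.pf4}

\begin{proof}
(1) We use the standard transfer of policies along a causal coupling; see \cite{ABZ,BBBE2}. Let the coupling be causal from $X$ to $Y$, and let $\alpha=\alpha(Y)$ be a policy. Then $\alpha_i$ is conditionally independent of $X$ given $(X^{s_i},\alpha_1,\dots,\alpha_{i-1})$. So the joint law of $(X,\alpha)$ can be realized by recursions
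\[
\alpha_i=\varphi_i(X^{s_i},\alpha_1,\dots,\alpha_{i-1},U_i),
\]
with independent uniform variables $U_i$ that are independent of $X$. For fixed values of the $U_i$ this is a policy for $X$. By Fubini's theorem,
\[
\EE f(\alpha,Y)\le V(\mathrm{Law}\,X)+L\,\EE\|X-Y\|.
\]
Hence $-L\,\calC_1(\pi,\mu)\le V(\pi)-V(\mu)\le L\,\calC_1(\mu,\pi)$. Now apply Theorems \ref{thm.forward} and \ref{thm.reverse}.

(2) The tracker \eqref{eq.tracker} does not depend on $\pi$. Let $\mathcal K$ be the set of families $(\kappa_\alpha)$ in $L^\infty(\nu)$, indexed by action sequences, that are nonnegative, sum to $1$, and whose marginal on $(\alpha_1,\dots,\alpha_i)$ depends only on the path up to $s_i$, for each $i$. This set is convex and weak-$*$ compact. Its elements, applied to $S(Y)$, are randomized policies. Put
\[
F(\kappa,\pi)=\EE\sum_\alpha\kappa_\alpha(S(Y))\,f(\alpha,S(Y)),\qquad Y\sim\pi.
\]
The function $F$ is affine in each argument. It is weak-$*$ continuous in $\kappa$, because the law of $S(Y)$ is absolutely continuous with respect to $\nu$ and has a finite first moment. The set $\calM_1(\eps)$ is convex. Under these conditions, Fan's minimax theorem \cite{Fan} gives $\max_\kappa\inf_\pi F=\inf_\pi\max_\kappa F$.

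For each $\pi$, run a nearly optimal benchmark policy on the process $X'$ of \eqref{eq.XS}, which is adapted to $S(Y)$. This shows that $\max_\kappa F(\kappa,\pi)\ge V(\mu)-CL\ell^{3/2}\sqrt\eps$. Hence one $\kappa$ achieves this bound for all $\pi$. By \eqref{eq.XS}, replacing $f(\alpha,S(Y))$ by $f(\alpha,Y)$ only changes $C$.

(3) Use the law $\pi$ of Section \ref{sect.pf3} with $q=1$, so that $R=\theta=1$ and $\eta\ge c\sqrt\eps$. Let $g(x)=\min(x_1^2,\ell^2)/(2\ell)$, where $x_1$ is the terminal value of the first coordinate. Let $f(\alpha,x)=\alpha(g(x)-\mu(g))$, with $\alpha=\pm1$ chosen at time $0$. Then $L=1$ and $V(\mu)=0$. Under $\pi$, choose the sign encoded in $M_0$. By \eqref{eq.signal} and the Gaussian tail of $W_1$, this earns at least $\eta/(6\ell)-\eps-e^{-c\ell^2}\ge c\sqrt\eps/\ell$.
\end{proof}

\end{document}
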